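# Tight Worst-Case Bounds on the Price of Fixed Participation Factors in Automated Generation Control with Gaussian Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance-constrained dispatch with Automated Generation Control (AGC) usually shares the power imbalance among generators through fixed participation factors. Lukashevich, Bulkin and Maximov use this structure to discard scenarios before the problem is solved. We determine how much flexibility even the best solution of that model can leave unused. Assume time-invariant linear security and ramp limits, $T$ i.i.d. Gaussian imbalance increments, and risk $\eta\le0.1$. In the worst case over grids, causal control with $m$ regulation signals tolerates less imbalance than perfect foresight by the factor

$$\sqrt{\min\{m,\ln T\}}\left(\frac{T\ln(1/\eta)}{\ln(T/\eta)}\right)^{1/(4m)},$$

up to absolute constants. Fixed participation factors ($m=1$) thus lose $T^{1/4}$ up to a logarithm, and unrestricted causal control loses $\sqrt{\ln T}$. Once a second signal is allowed, the a-priori redundancy set must shrink by $T^{-1/4}$, up to a logarithm, before every feasible grid can serve all its scenarios. For fixed $m$ and arbitrary temporal correlation, the worst-case exponent of $T$ is $1/(2m)$.

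## I. Introduction

Wind and solar output fluctuates on many time scales at once, and the generators that absorb it differ in both headroom and speed. How much fluctuation a grid can tolerate therefore depends on how the controller divides the work.

The Joint Chance-Constrained (JCC) DC Optimal Power Flow asks for a dispatch that meets all limits with probability $1-\eta$. It is commonly solved by scenario approximation [3], with AGC modeled by participation factors [2]. Lukashevich, Bulkin and Maximov [1] treat a multi-period version with ramp limits and the recourse $p^t=p^{t-1}+\alpha\xi^t$. Extending [4], they find an explicit set $\hat{\mathcal P}_r$ of redundant scenarios and reduce the sample size according to its probability. Conditional sampling [5] and scaling [6] save samples in related problems. No such method can outperform the best dispatch in the policy class to which it is applied. We ask how restrictive that ceiling is for [1], and how much of $\hat{\mathcal P}_r$ survives when it is lifted.

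It is known that fast and slow units should be treated differently. Barooah, Bušić and Meyn [7] split regulation into frequency bands. Zhao et al. [8] pair generators with complementary capabilities, as an alternative to simplified affine policies such as those of [9]. Bertsimas and Goyal [10] bound the loss of affine policies in two-stage robust programs. Li et al. [11] study the *price of causality* in resource procurement. To our knowledge, the loss as a function of the horizon and the number of regulation signals has not been determined.

Our contributions are as follows. The first three assume i.i.d. Gaussian increments, and all assume $\eta\le0.1$ and the time-invariant model of Section II. Put

$$H=\frac{T\ln(1/\eta)}{\ln(T/\eta)},\qquad \Psi_m=\sqrt{\min\{m,\ln T\}}\;H^{1/(4m)}.\tag{1}$$

First, on every grid, a causal policy with $m$ signals tolerates a fraction $c/\Psi_m$ of the imbalance that perfect foresight tolerates (Theorem 1). Second, one explicit grid shows that this is optimal up to a constant for all $m$ simultaneously (Theorem 2). The factor $H^{1/(4m)}$ already appears with $m+1$ generators on one bus (Theorem 3). Third, we find, up to constants, the largest multiple of $\hat{\mathcal P}_r$ that every feasible grid can serve (Theorem 4). Fourth, we find the worst-case exponent under arbitrary Gaussian correlation (Theorem 5).

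Section II sets up the model. Section III constructs the policy, and Section IV proves the matching limits. Section V gives a numerical example and treats correlation. Section VI concludes.

## II. Background and Problem Setup

### A. DC Optimal Power Flow

A *grid* $G=(P,R)$ consists of a polytope $P=\{p\in\mathbb R^{n_g}:Wp\le b\}$ of generation and line limits, and a vector $R$ of ramp limits. Generation is measured from a balanced nominal point. A scenario $x\in\mathbb R^T$ has accumulated imbalance $S^t(x)=x^1+\dots+x^t$, with $S^t=0$ for $t\le0$. A trajectory $p^0,\dots,p^T$ *serves* $x$ if

$$p^t\in P,\quad \mathbf 1^\top p^t=S^t(x)\quad(0\le t\le T),\qquad |\Delta p^t|\le R\quad(1\le t\le T).\tag{2}$$

Here $\Delta p^t=p^t-p^{t-1}$, and vector inequalities are componentwise. We write $\mathcal F=\mathcal F(G)$ for the set of scenarios that some trajectory serves. It is a polytope. As in [1], the imbalance enters only through its total, and participation factors may have either sign.

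### B. Source of uncertainty and AGC

Throughout, $T\ge2$ and $0<\eta\le0.1$. Except in Section V-B, $\xi\sim\mathcal N(0,I_T)$. We abbreviate $S^t=S^t(\xi)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

| Symbol | Meaning |
|---|---|
| $\Lambda(\ell)$ | $\ln(T/(\ell\eta))$ for real $\ell\in[1,T]$ |
| $\Lambda$ | $\Lambda(1)=\ln(T/\eta)$ |
| $\omega(\ell)$ | $\sqrt{\ell\Lambda(\ell)}$, the order of the largest swing over $\ell$ steps |
| $g$ | $H^{1/(4m)}$, so that $\omega(T)=g^{2m}\omega(1)$ for finite $m$ |
| $\epsilon$ | $1/(g\sqrt m)$ |
| $\Phi,\bar\Phi$ | standard Gaussian CDF and tail |

Since $\Lambda(\ell)>2$, we have $d\ln\omega/d\ln\ell\in[1/4,1/2]$. Hence, for $\ell\le\ell'$,

$$(\ell'/\ell)^{1/4}\le\omega(\ell')/\omega(\ell)\le(\ell'/\ell)^{1/2},\tag{3}$$

$$2\ln\frac{\omega(T)}{\omega(\ell)}\le\Lambda(\ell)-\ln\frac1\eta\le4\ln\frac{\omega(T)}{\omega(\ell)}.\tag{4}$$

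The inequality $(u+s)^2/2\le u^2+s^2$ gives $\bar\Phi(u)\ge e^{-u^2}/3$. Thus, for $0<\delta\le0.1$,

$$\bar\Phi\big(\tfrac15\sqrt{\ln(1/\delta)}\big)\ge\tfrac13\delta^{1/25}\ge3\delta.\tag{5}$$

We use two standard Gaussian inequalities [12]. An $L$-Lipschitz function $Z(\xi)$ satisfies $\mathbb P(Z>\mathbb EZ+u)\le e^{-u^2/(2L^2)}$. A closed set $\mathcal A$ of probability at least $1/2$ satisfies $\mathbb P(\operatorname{dist}(\xi,\mathcal A)>u)\le e^{-u^2/2}$.

For a power of two $\ell\le T$, the *windows of level $\ell$* are the intervals $[j\ell,(j+3)\ell]\cap[0,T]$ with integer $0\le j<T/\ell$. Every subinterval of $[0,T]$ with length in $[\ell,2\ell)$ lies in one of them.

**Lemma 1.** *Assign to each window $J$ a $\sqrt{|J|}$-Lipschitz function $Z_J(\xi)$. With probability at least $1-\eta/2$, we have $Z_J\le\mathbb EZ_J+4\omega(\ell)$ for all levels $\ell$ and all windows $J$ of level $\ell$.*

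*Proof.* Level $\ell$ has at most $2T/\ell$ windows, and each fails with probability at most $(\ell\eta/T)^2$. The total is at most $4\eta^2\le\eta/2$. ∎

**Corollary 1.** *With probability at least $1-\eta/2$,*

$$|S^t-S^s|\le9\,\omega(t-s)\qquad\text{for all }0\le s<t\le T.\tag{6}$$

*Proof.* Apply Lemma 1 to $Z_J=\max_{s,t\in J}|S^t-S^s|$. Doob's inequality gives $\mathbb EZ_J\le4\sqrt{3\ell}\le5\omega(\ell)$. ∎

## III. Chance Constrained Multi-Stage Control

In this section we define the policy classes and construct a policy that is near-optimal in the worst case.

### A. Tolerance of a policy class

**Definition 1.** A *causal policy* chooses $p^t$ as a measurable function of $\xi^1,\dots,\xi^t$. It *uses $m$ signals* if

$$p^t=q+\sum_{k=1}^m y_k^t\,\alpha_k\tag{7}$$

with deterministic vectors $q,\alpha_k$ and arbitrary causal scalars $y_k^t$. It *tolerates* $\lambda>0$ if it serves $\lambda\xi$ with probability at least $1-\eta$. Let $\lambda_m(G)$ be the supremum of the values tolerated with $m$ signals, where $m=\infty$ allows all causal policies. The *perfect-foresight tolerance* is

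$$\lambda_{\rm pf}(G)=\sup\{\lambda>0:\mathbb P(\lambda\xi\in\mathcal F)\ge1-\eta\}.$$

An empty supremum is zero. Perfect foresight chooses the whole trajectory, including $p^0$, after seeing $\xi$.

For $m=1$, balance forces $p^t=p^{t-1}+\alpha\lambda\xi^t$ with $\mathbf 1^\top\alpha=1$. This is the AGC of [1]. Beyond amplitude $\lambda_1(G)$ its JCC problem is infeasible, whatever scenarios are kept.

### B. A policy with $m$ signals

A *virtual generator* with range $a>0$ and response time $h$ is a pair $(q,\alpha)$ such that

$$\mathbf 1^\top q=0,\qquad\mathbf 1^\top\alpha=1,\qquad q\pm a\alpha\in P,\qquad (a/h)|\alpha|\le R.$$

By convexity, the same pair also has every smaller range.

**Lemma 2.** *(a) If $x,-x\in\mathcal F$, $|t-s|\le h$ and $|S^t(x)-S^s(x)|=2a>0$, there is a virtual generator with range $a$ and response time $h$.*

*(b) If $\mathbb P(\xi\in\mathcal F)\ge1-\eta$, then for every real $h\in[1,T]$ there is one with range $\omega(h)/15$ and response time $h$.*

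*Proof.* (a) We may assume $S^t(x)-S^s(x)=2a$. Let $p$ serve $x$ and $\tilde p$ serve $-x$. The points $p_+=(p^t+\tilde p^s)/2$ and $p_-=(p^s+\tilde p^t)/2$ lie in $P$, have totals $\pm a$, and satisfy $|p_+-p_-|\le hR$. Take $q=(p_++p_-)/2$ and $\alpha=(p_+-p_-)/(2a)$.

(b) Let $\ell=\lfloor h\rfloor$. The horizon contains at least $T/(2\ell)$ disjoint blocks of $\ell$ steps. By (5), each has an increment of modulus at least $\omega(\ell)/5$ with probability at least $6\ell\eta/T$. Some block has one with probability at least $1-e^{-3\eta}>2\eta$. Since $\mathcal F\cap-\mathcal F$ has probability at least $1-2\eta$, part (a) applies with $a\ge\omega(\ell)/10\ge\omega(h)/15$. ∎

Virtual generators can share a grid. Take $m$ of them, with ranges $a_k$ and response times $h_k$. Take weights $\mu_k>0$ summing to one, and signals with $\sum_ky_k^t=S^t$. By convexity, $p^t=\sum_k(\mu_kq_k+\lambda y_k^t\alpha_k)$ serves $\lambda\xi$ whenever

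$$\lambda|y_k^t|\le\mu_ka_k\quad\text{for all }k,t,\qquad \lambda\sum_k\frac{h_k}{a_k}|\Delta y_k^t|\le1\quad\text{for all }t.\tag{8}$$

Splitting both headroom and ramp equally would cost a factor $m$. We reach $\sqrt m$ by fixing the headroom shares and allocating the ramp in real time. The construction combines level-triggered sampling [13] with priority for the fastest task [14]. Its analysis uses Łochowski's truncated variation [15].

The *$\delta$-sampler* started at time $s$ is defined by $\hat S^s=S^s$. Afterwards it jumps to $S^t$ if $|S^t-\hat S^{t-1}|\ge\delta$, and otherwise stays put. Thus $|S^t-\hat S^t|<\delta$ always. For an interval $J$ with integer endpoints, let

$$V_\delta(J)=\max\sum_j\big(|S^{t_j}-S^{t_{j-1}}|-\delta/2\big)_+,$$

where the maximum is over increasing sequences of integers in $J$.

**Lemma 3.** *$V_\delta(J)$ is $\sqrt{|J|}$-Lipschitz in $\xi$, and $\mathbb EV_\delta(J)\le4|J|/\delta$. The total variation over $J$ of the $\delta$-sampler started at $0$ is at most $2\delta+2V_\delta(J)$.*

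*Proof.* $V_\delta(J)$ is a maximum of affine functions of $|J|$ increments, with coefficients in $\{0,\pm1\}$. This gives the Lipschitz bound.

Start a $(\delta/4)$-sampler at the left end of $J$. Its total variation over $J$ is at least $V_\delta(J)$, and at most $4/\delta$ times the sum of its squared jumps. The jumps are increments of $S$ between successive stopping times. By orthogonality of martingale increments, that sum has mean at most $|J|$.

For the last claim let $J=[s,t]$. Each jump of the $\delta$-sampler in $(s,t]$, except the first, is an increment of $S$ within $J$ of size $u\ge\delta$, and $u\le2(u-\delta/2)$. The first jump, at time $t_1$, is at most $\delta+|S^{t_1}-S^s|\le2\delta+2(|S^{t_1}-S^s|-\delta/2)_+$. Summing proves the claim. ∎

**Theorem 1.** *Let $\xi\sim\mathcal N(0,I_T)$. For every grid $G$ and every $m\in\{1,2,\dots,\infty\}$, we have $\lambda_m(G)\ge c\,\lambda_{\rm pf}(G)/\Psi_m$.*

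*Proof.* After rescaling the grid, it suffices to assume $\mathbb P(\xi\in\mathcal F)\ge1-\eta$ and prove $\lambda_m\ge c/\Psi_m$. Let $m_0=\max\{1,\lfloor\log_{16}H\rfloor\}$. Then $m_0\le2\ln T$ and $H^{1/(4m_0)}\le4$. Since $\lambda_m$ is nondecreasing in $m$, it is enough to prove $\lambda_m\ge c\epsilon$ for $m\le m_0$. In this range, either $m=1$ or $g\ge2$.

With an absolute constant $A\ge36$ to be fixed below, put

$$\delta_k=\omega(T)g^{-2k},\qquad L_k=\ln\frac1\eta+2k\ln g,\qquad v_k=A\sqrt{\frac mk}\,\frac{L_k}{\delta_k}\quad(k\ge1).$$

By (4), $L_m\ge\Lambda/4$, so $v_m\ge9\omega(1)$. If $m>1$, then also $L_k\ge k$ and $v_{k+1}\ge2v_k$.

*The signals.* For $1\le k<m$, let $\hat S_k$ be the $\delta_k$-sampler started at $0$, and let $f_k$ be a tracker with $f_k^0=0$. At each step, update the samplers and then spend a budget of one as follows. For $k=m-1,\dots,1$, in this order, move $f_k$ toward $\hat S_k$ until it arrives or the budget runs out. A move of size $u$ costs $u/v_k$. Set $f_0=0$, $f_m=S$ and $y_k=f_k-f_{k-1}$. These signals are causal and sum to $S$.

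*The workload.* We claim that, with probability at least $1-\eta$, both (6) and

$$\sum_{1\le k<m}V_{\delta_k}(I)/v_k\le|I|/2\qquad\text{for all intervals }I\tag{9}$$

hold. For a level $\ell$, let $K_\ell=\{1\le k<m:\delta_k\le26\omega(\ell)\}$. Under (6), only $k\in K_\ell$ contribute to (9) when $\ell\le|I|<2\ell$. Suppose that $K_\ell$ is nonempty, with least element $k_0$. By (4),

$$\Lambda(\ell)\le\ln(1/\eta)+4\ln(26g^{2k_0})\le CL_{k_0}.$$

Writing $w_\ell=\sum_{k\in K_\ell}1/v_k\le2/v_{k_0}$, we obtain

$$w_\ell\,\omega(\ell)\le\frac{52\,\omega(\ell)^2}{AL_{k_0}}\le\frac{C\ell}A,\qquad \sum_{1\le k<m}\frac1{\delta_kv_k}\le\sum_{1\le k<m}\frac1{A\sqrt{mk}}\le\frac2A.$$

Apply Lemmas 1 and 3 to $Z_J=w_\ell^{-1}\sum_{k\in K_\ell}V_{\delta_k}(J)/v_k$. With probability at least $1-\eta/2$, all these windows satisfy

$$\sum_{k\in K_\ell}V_{\delta_k}(J)/v_k\le24\ell/A+4w_\ell\,\omega(\ell)\le C\ell/A.$$

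Choose $A$ so that the right side is at most $\ell/2$. Since $V_\delta$ is monotone under inclusion, the claim follows. We work on this event from now on.

*The tracking error.* Let $B_i^t=\sum_{i\le k<m}|\hat S_k^t-f_k^t|/v_k$. The priority order gives $B_i^0=0$ and

$$B_i^t\le\Big(B_i^{t-1}+\sum_{i\le k<m}|\Delta\hat S_k^t|/v_k-1\Big)_+.$$

Unrolling this recursion and using Lemma 3 and (9),

$$B_i^t\le\max_{0\le s\le t}\Big[\sum_{i\le k<m}\frac{2\delta_k+2V_{\delta_k}([s,t])}{v_k}-(t-s)\Big]\le\frac{3\delta_i}{v_i}.$$

Hence $|S^t-f_i^t|\le4\delta_i$ for $i\ge1$, while $|S^t-f_0^t|\le9\delta_0$. The budget rule and $|\xi^t|\le v_m$ give $\sum_{k=1}^m|\Delta f_k^t|/v_k\le2$. Therefore

$$|y_k^t|\le13\delta_{k-1},\qquad\sum_k|\Delta y_k^t|/v_k\le4.$$

*The dispatch.* Define $h_k$ by $\omega(h_k)=\sqrt k\,g\delta_k$. This value lies in $[\omega(1),g^{-k}\omega(T)]$, so $h_k$ exists and $\Lambda(h_k)\ge L_k$. Lemma 2(b) supplies virtual generators with $a_k=\omega(h_k)/15$. Take $\mu_k$ proportional to $k^{-1/2}$, so that $\mu_k\ge1/(2\sqrt{mk})$. Then

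$$\mu_ka_k\ge\frac{\epsilon\,\delta_{k-1}}{30},\qquad\frac{a_k}{h_k}=\frac{\Lambda(h_k)}{15\,\omega(h_k)}\ge\frac{\epsilon\,v_k}{15A}.$$

Thus (8) holds with $\lambda=\epsilon/(60A)$. ∎

The signals $y_k$ do not depend on the grid. Only the setpoint and the participation vectors do.

## IV. Limits of Control and of A-Priori Redundancy

We first derive two necessary conditions. We then apply them to explicit grids and return to the redundancy set of [1].

### A. Necessary conditions

A causal policy does not know the time scale of the next large swing. Some state must therefore be ready for all scales at once.

**Lemma 4.** *Suppose that a causal policy tolerates $\lambda$ and takes values in an affine subspace $E$. Then there is $p\in P\cap E$ such that, for every real $\ell\in[1,T]$, some vector $d(\ell)$ satisfies*

$$p+d(\ell)\in P\cap E,\qquad|d(\ell)|\le\ell R,\qquad\mathbf 1^\top d(\ell)\ge\lambda\omega(\ell)/10.\tag{10}$$

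*Proof.* For a power of two $\ell\le T/2$, call $p\in P\cap E$ *$\ell$-ready* if (10) can be met with $5$ in place of $10$. For $0\le t\le T/2$, let $\mathcal U_{t,\ell}$ be the event that (2) holds through time $t$ and $p^t$ is not $\ell$-ready.

The event $S^{t+\ell}-S^t\ge\omega(\ell)/5$ is independent of $\mathcal U_{t,\ell}$. By (5), it has probability at least $(\ell\eta/T)^{1/25}/3$. If both events occur, the first violation of (2) falls in $(t,t+\ell]$. Each time lies in at most $\ell$ such intervals, and a violation has probability at most $\eta$. Thus

$$\sum_\ell\sum_t\mathbb P(\mathcal U_{t,\ell})\le3T\sum_\ell(\ell\eta/T)^{24/25}\le\frac{3\,(0.05)^{24/25}}{1-2^{-24/25}}\,T<0.35\,T.$$

If no point were ready for all $\ell$, the left side would be at least $(1-\eta)T/2\ge0.45\,T$. So such a point exists. For real $\ell$, use the largest power of two not exceeding $\min\{\ell,T/2\}$. By (3), this loses at most a factor two. ∎

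**Lemma 5.** *Let $d^0,\dots,d^m$ lie in a linear space of dimension at most $m$, and partition their coordinates into sets $I_0,\dots,I_m$, possibly empty. Then for some $j$,*

$$|\mathbf 1^\top d^j|\le2\sum_{i\notin I_j}|d_i^j|.$$

*Proof.* Otherwise the square matrix with entries $\sum_{i\in I_k}d_i^j$ is strictly diagonally dominant and has rank $m+1$. Its rows are images of the $d^j$ under one linear map, a contradiction. ∎

### B. A worst-case grid

Let $r_i=2^{-i}\omega(1)$ and $n=\lceil\frac12\log_2(T\Lambda)\rceil$. Then $Tr_n^2\le1$ and $n\le C\Lambda$. Let $Q=\lfloor C_1\Lambda\rfloor$, where $C_1$ is a large absolute constant.

The grid $G^*$ has $n$ *working generators*, with outputs $y_i$ and ramp limits $27r_i$. For $1\le i<n$ and $1\le k\le Q$, it also has a pair of generators with outputs $u_{ik}$ and $-u_{ik}$ and ramp limit $r_i^2e^{-k}$. Writing $U_i=\sum_ku_{ik}$, its polytope is

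$$0\le u_{ik}\le1,\qquad\sum_{i<n}U_i\le Q,\qquad0\le r_iy_i\le3+3U_i\ \ (i<n),\qquad|y_n|\le9\omega(T).\tag{11}$$

The pairs supply no net power. They release headroom for the working generators from a common budget, and large releases take exponentially long.

**Lemma 6.** *For large enough $C_1$, we have $\mathbb P(\xi\in\mathcal F(G^*))\ge1-\eta$.*

*Proof.* Define

$$Y_i^t(x)=\max_{0\le s,s'\le T}\Big[r_i\big(S^s(x)-S^{s'}(x)\big)-9r_i^2|s-s'|-\ln(1+r_i^2|t-s|)\Big]\ge0.$$

Let $\bar Y_i^t$ be the same expression with $8$ in place of $9$. We first show that, with probability at least $1-\eta/2$,

$$\sum_{i=1}^{n-1}Y_i^t(\xi)\le Q\qquad\text{for all }t.\tag{12}$$

Embed $S$ in a two-sided Brownian motion and rescale. Then $\bar Y_i^t(\xi)$ is stochastically dominated by

$$Y^*=\sup_{a,a'\in\mathbb R}\big[B_a-B_{a'}-8|a-a'|-\ln(1+|a|)\big],$$

where $B$ is a standard two-sided Brownian motion. For integer $j$ and $a\in[j,j+1]$,

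$$B_a-B_{a'}-8|a-a'|\le M_j:=8+\max_{s\in[j,j+1]}(B_s-B_j)+\sup_s\big(B_j-B_s-8|s-j|\big).$$

The second term of $M_j$ is half-normal. The third is the maximum of two exponential variables of rate $16$. Hence $\mathbb Ee^{2M_j}\le C$, and $\mathbb Ee^{2Y^*}\le C\sum_j(1+|j|)^{-2}<\infty$. By Markov's inequality, the set $\mathcal A_t=\{x:\sum_i\bar Y_i^t(x)\le Cn\}$ has probability at least $1/2$.

Except with probability $(T+1)e^{-2\Lambda}\le\eta/2$, for each $t$ we can write $\xi=x+w$ with $x\in\mathcal A_t$ and $\|w\|_2^2\le4\Lambda$. Since the $r_i$ are geometric,

$$\sum_iY_i^t(\xi)\le\sum_i\bar Y_i^t(x)+\sum_s\sum_ir_i(|w^s|-r_i)_+\le Cn+2\|w\|_2^2\le C\Lambda.$$

This proves (12).

Now assume (6) and (12), and put $f_i^t=\min_{0\le s\le T}(S^s+9r_i|t-s|)$. This sequence is $9r_i$-Lipschitz in $t$. Moreover, $\min_sS^s\le f_i\le f_{i-1}$ and $f_0=S$. Set $y_i=f_{i-1}-f_i$ for $i<n$, and $y_n=f_{n-1}$. These outputs sum to $S$ and meet their ramp limits. They satisfy $|y_n^t|\le9\omega(T)$ and, for $i<n$,

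$$0\le r_iy_i^t\le r_i(S^t-f_i^t)\le Y_i^t.$$

Finally, set

$$u_{ik}^t=\Big(1-r_i^2e^{-k}\operatorname{dist}\big(t,\{s:Y_i^s\ge3k\}\big)\Big)_+,$$

with value zero if the set is empty. The ramp limits hold. We have $u_{ik}^t=1$ for $k\le Y_i^t/3$, so $Y_i^t\le3+3U_i^t$. Also $|Y_i^t-Y_i^s|\le\ln(1+r_i^2|t-s|)$, so $u_{ik}^t>0$ implies $Y_i^t\ge3k-\ln(1+e^k)\ge k$. Thus $U_i^t\le Y_i^t$, and (12) gives the remaining constraint in (11). ∎

**Theorem 2.** *Let $\xi\sim\mathcal N(0,I_T)$. The grid $G^*$ has $O(\ln^2(T/\eta))$ generators, satisfies $\lambda_{\rm pf}(G^*)\ge1$, and has $\lambda_m(G^*)\le C/\Psi_m$ for every $m\in\{1,2,\dots,\infty\}$.*

*Proof.* By Lemma 6, only the last assertion remains. Let an $m$-signal policy tolerate $\lambda$, and take $p$ and $d(\ell)$ from Lemma 4. Keep only the working coordinates $d_1(\ell),\dots,d_n(\ell)$, which leaves the total unchanged. Evaluate $U_i$ at $p$, and put $U_n=0$.

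Along the displacement $d(\ell)$, the quantity $U_i$ grows by at most $\sum_k\min\{1,\ell r_i^2e^{-k}\}\le2\ln(e+\ell r_i^2)$. Hence

$$|d_i(\ell)|\le27r_i\ell,\qquad|d_i(\ell)|\le C\,\frac{U_i+\ln(e+\ell r_i^2)}{r_i}.$$

For $i=n$, the second bound follows from the first because $Tr_n^2\le1$. For a threshold $\varrho>0$, let $\beta(\varrho)=\sum_{r_i\ge\varrho}U_i\varrho/r_i$. Summing geometric series gives

$$\sum_{r_i<\varrho}|d_i(\ell)|\le54\varrho\ell,\qquad\sum_{r_i\ge\varrho}|d_i(\ell)|\le C\,\frac{\beta(\varrho)+\ln(e+\ell\varrho^2)}\varrho.\tag{13}$$

Moreover, for any thresholds with $\varrho_{j+1}\le\varrho_j/2$,

$$\sum_j\beta(\varrho_j)\le2\sum_iU_i\le2C_1\Lambda.\tag{14}$$

*A bound for every causal policy.* Let $N=\lfloor\log_{16}T\rfloor+1\le\Lambda$, and take $\varrho_j=2^{-j}\sqrt{\Lambda/N}$ for $0\le j<N$. By (14), some $j$ has $\beta(\varrho_j)\le C\Lambda/N$. For $\ell=4^j\le\sqrt T$, (10) and (13) give

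$$\tfrac1{10}\lambda\sqrt{\ell\Lambda/2}\le\mathbf 1^\top d(\ell)\le C\sqrt{\ell\Lambda/N}.$$

Thus $\lambda\le C/\sqrt{\ln T}$. This proves the theorem when $g<K:=e^{2C_1+2}$, including the case $m=\infty$.

*Choice of $m+1$ scales.* Now let $g\ge K$. Starting from $\ell_0=1$, define for $0\le j<m$

$$\varrho_j=\epsilon\,\frac{\omega(\ell_j)}{\ell_j},\qquad a_j=1+\frac{m\beta(\varrho_j)}\Lambda,\qquad\kappa_j=\frac m{m-j},\qquad\omega(\ell_{j+1})=\frac{g^2a_j\kappa_j^2}K\,\omega(\ell_j).$$

We check inductively that these scales exist. Each step at least doubles $\omega$. Since $\omega(\ell)/\ell=\Lambda(\ell)/\omega(\ell)$, it at least halves $\varrho_j$. If $\ell_0,\dots,\ell_{J-1}$ are defined and $J\le m$, then (14) and $m^m/m!\le e^m$ give

$$\prod_{j<J}a_j\kappa_j^2\le e^{2C_1m}e^{2m}=K^m.$$

The value prescribed for $\omega(\ell_J)$ is therefore at most $g^{2J}K^{m-J}\omega(1)\le g^{-(m-J)}\omega(T)$. So $\ell_J\in[1,T]$ exists. By (4), for $j<m$,

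$$\Lambda(\ell_j)\ge\ln(1/\eta)+2(m-j)\ln g\ge\Lambda/(4\kappa_j).\tag{15}$$

*Each scale needs its own generators.* Put $I_j=\{i:\varrho_j\le r_i<\varrho_{j-1}\}$ for $0\le j\le m$, with $\varrho_{-1}=\infty$ and $\varrho_m=0$. By (13), the generators slower than those in $I_j$ contribute at most $54\epsilon\,\omega(\ell_j)$ to $\sum_i|d_i(\ell_j)|$.

To bound the faster ones, note that $\Lambda/m\ge4\ln g\ge1$. For $j<m$, (3) gives

$$\ell_{j+1}\varrho_j^2=\epsilon^2\Lambda(\ell_j)\frac{\ell_{j+1}}{\ell_j}\le\frac\Lambda m\,(g^2a_j\kappa_j^2)^4.$$

Hence $\beta(\varrho_j)+\ln(e+\ell_{j+1}\varrho_j^2)\le Ca_j\kappa_j\Lambda/m$. By (13) and (15),

$$\sum_{r_i\ge\varrho_j}|d_i(\ell_{j+1})|\le C\,\frac{a_j\kappa_j\Lambda}m\cdot\frac{\omega(\ell_j)}{\epsilon\Lambda(\ell_j)}\le C\epsilon\,g^2a_j\kappa_j^2\,\omega(\ell_j)=CK\epsilon\,\omega(\ell_{j+1}).$$

Since $K$ is absolute, $\sum_{i\notin I_j}|d_i(\ell_j)|\le C\epsilon\,\omega(\ell_j)$ for all $0\le j\le m$. The vectors $d(\ell_j)$ lie in a space of dimension at most $m$. Lemma 5 and (10) now give $\lambda\le C\epsilon\le C/\Psi_m$. ∎

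Theorems 1 and 2 show that the worst-case ratio $\lambda_{\rm pf}/\lambda_m$ has order $\Psi_m$, uniformly in $m$, $T$ and $\eta$.

The polytope (11) can be realized by an artificial DC network. Place the imbalance at the slack bus. For each coordinate of $p$, and for their total, take two buses with unrestricted generators. To constrain a nonnegative combination $\phi$ of their angles, add a bus joined to them with the corresponding susceptances, and tie it to the slack by a line with angle limit zero. Its generator outputs $-\phi$, so its output and ramp limits constrain $\phi$ and $\Delta\phi$. Use such buses to make the two angles in each pair opposite. Every linear constraint on the represented variables, including the definition of the total, can then be imposed in the same way. Finally, join the bus representing the total to the slack with unit susceptance.

### C. Single-bus grids

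For fixed $m$, no network is needed. For integer $h$, let $\bar S_h^t=\frac1h\sum_{i=0}^{h-1}S^{t-i}$. Under (6),

$$|S^t-\bar S_h^t|\le9\omega(h),\qquad|\Delta\bar S_h^t|\le9\omega(h)/h.$$

Given integers $1=h_0\le h_1\le\dots\le h_{m+1}=T$, consider generators $k=0,\dots,m$ whose only limits are

$$|p_k|\le18\omega(h_{k+1}),\qquad R_k=18\omega(h_k)/h_k.\tag{16}$$

Take the band-splitting policy $p_k=\bar S_{h_k}-\bar S_{h_{k+1}}$ for $k<m$, and $p_m=\bar S_{h_m}$. It serves $\xi$ whenever (6) holds, so it tolerates $\lambda=1$.

**Theorem 3.** *Let $\xi\sim\mathcal N(0,I_T)$ and $H\ge16^m$. Some grid of the form (16) has $\lambda_{m+1}\ge1$ and $\lambda_m\le CH^{-1/(4m)}$.*

*Proof.* For $1\le k\le m$, solve $\omega(h)=g^{2k-1}\omega(1)$ and round down to obtain $h_k$. For $0\le j\le m$, define $\ell_j$ by $\omega(\ell_j)=g^{2j}\omega(1)$. Given an $m$-signal policy that tolerates $\lambda$, take $d(\ell_j)$ from Lemma 4. The output limits for $k<j$, and the ramp limits for $k>j$, give

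$$|d_k(\ell_j)|\le36\,g^{1-2|k-j|}\,\omega(\ell_j).$$

For $k>j$ we used $\ell_j\omega(h)/h\le\omega(\ell_j)^2/\omega(h)$, valid for $h\ge\ell_j$. Since $g\ge2$, the sum over $k\ne j$ is at most $C\omega(\ell_j)/g$. Lemma 5 with $I_j=\{j\}$ gives $\lambda\le C/g$. ∎

### D. Redundant scenarios

With $z=\Phi^{-1}(1-\eta)$, the redundancy set of [1, Theorem 1] becomes

$$\hat{\mathcal P}_r(\gamma)=\{x:\ |S^t(x)|\le\gamma z\sqrt t,\ \ |x^t|\le\gamma z\ \text{ for all }t\}.$$

The reduction in [1] rests on the following fact. For $\gamma<1$, every JCC-feasible dispatch with fixed participation factors serves all of $\hat{\mathcal P}_r(\gamma)$. We ask for something weaker: that a JCC-feasible grid can serve these scenarios by any trajectory at all.

**Theorem 4.** *Let $\xi\sim\mathcal N(0,I_T)$. Let $\gamma^*$ be the supremum of all $\gamma$ such that $\hat{\mathcal P}_r(\gamma)\subseteq\mathcal F(G)$ for every grid with $\mathbb P(\xi\in\mathcal F(G))\ge1-\eta$. Then*

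$$c\,T^{-1/4}\sqrt\Lambda/z\le\gamma^*\le C\,T^{-1/4}\sqrt\Lambda/z.$$

*The upper bound is witnessed by two generators on one bus, for which a linear two-signal policy meets the JCC.*

*Proof.* Take the virtual generator of Lemma 2(b) with $h=\sqrt T$. The trajectory $q+S^t(x)\alpha$ serves every $x\in\hat{\mathcal P}_r(\gamma)$ if $\gamma z\le\omega(h)/(15h)$. Since $\Lambda(h)\ge\Lambda/2$, this proves the lower bound.

For the upper bound, take (16) with $m=1$ and $h_1=h=\lfloor\sqrt T\rfloor$. Its total output changes by at most $54\omega(h)$ in $h$ steps. Let $x^t=0$ for $t\le T-h$, and $x^t=\gamma z$ afterwards. This scenario lies in $\hat{\mathcal P}_r(\gamma)$, because $j^2\le T-h+j$ for $1\le j\le h$. Serving it requires $\gamma zh\le54\omega(h)$. ∎

The probability $\nu$ of $\hat{\mathcal P}_r(\gamma^*)$ is at most $(\gamma^*z)^T$. For fixed $\eta$, the saving factor $1-\nu$ in [1, Theorem 2] would therefore tend to one as $T$ grows.

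## V. Case Studies

### A. Two generators over one hour

Take $T=900$ steps of four seconds and $\eta=0.01$. A fast generator has output range $\pm14.4$, and a slow generator has ramp limit $0.84$. Their other limits are large enough to be negligible.

Give $\bar S_{30}$ to the slow generator and $S-\bar S_{30}$ to the fast one. The slow increments have variance at most $1/30$, and the fast output has variance at most $10$. Both limits exceed $4.55$ standard deviations. The failure probability is at most $3600\,\bar\Phi(4.55)<0.01$, so $\lambda_2\ge1$.

With fixed factors, the fast output at time $T$ requires $\lambda|\alpha_{\rm fast}|\le14.4/(2.57\cdot30)$. Since $\mathbb P(\max_t|\xi^t|>4.38)>0.01$, the slow ramp requires $\lambda|\alpha_{\rm slow}|\le0.84/4.38$. The factors sum to one, so $\lambda_1<0.38$. A second signal raises the tolerated amplitude by a factor above $2.6$.

### B. Correlated imbalance

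The model of [1] allows any covariance $\Sigma$. The worst one doubles the exponent.

**Theorem 5.** *Let $m$ be finite. For every grid and every $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\ne0$, we have $\lambda_m\ge c\,\lambda_{\rm pf}/(mT^{1/(2m)})$. If $T\ge4^m$, there are a rank-one $\Sigma$ and a single-bus grid with $\lambda_{m+1}\ge1$ and $\lambda_m\le32\,T^{-1/(2m)}$.*

*Proof.* Put $D=T^{1/(2m)}$, and rescale so that $\mathbb P(\xi\in\mathcal F)\ge1-\eta$. Borell's lemma [16] states that a symmetric convex set $\mathcal K$ of Gaussian probability $a>1/2$ satisfies $\mathbb P(\xi\notin3\mathcal K)\le(1-a)^2/a$. For $\mathcal K=\mathcal F\cap-\mathcal F$, this gives $\mathbb P(\xi\in3\mathcal K)\ge1-\eta$. Let

$$w(\ell)=\max\{|S^t(x)-S^s(x)|:x\in\mathcal K,\ |t-s|\le\ell\}>0.$$

Splitting intervals gives $w(\ell')\le3(\ell'/\ell)w(\ell)$ for $\ell'\ge\ell\ge1$.

Lemma 2(a) supplies virtual generators with $h_k=D^{2k-1}$ and $a_k=w(h_k)/2$. With $\ell_k=\lfloor D^{2k}\rfloor$, take $y_k=\bar S_{\ell_{k-1}}-\bar S_{\ell_k}$ for $k<m$, and $y_m=\bar S_{\ell_{m-1}}$. On $3\mathcal K$,

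$$|y_k^t|\le6w(\ell_k)\le CDa_k,\qquad|\Delta y_k^t|\le\frac{3w(\ell_{k-1})}{\ell_{k-1}}+\frac{3w(\ell_k)}{\ell_k}\le\frac{CDa_k}{h_k}.$$

So (8) holds with $\mu_k=1/m$ and $\lambda=c/(mD)$.

For the example, let $S^t=\zeta\sum_{k=0}^mD^k\min\{1,t/D^{2k}\}$ with $\zeta\sim\mathcal N(0,1)$. Put $z'=\Phi^{-1}(1-\eta/2)$. Give generator $k$ the range $\pm z'D^k$ and the ramp limit $z'D^{-k}$. Assigning it the $k$-th summand is causal, because $\xi^1$ determines $\zeta$. This succeeds when $|\zeta|\le z'$, so $\lambda_{m+1}\ge1$.

An $m$-signal policy that tolerates $\lambda$ succeeds for some $|\zeta|\ge z'/2$. Its displacement from time $0$ to time $\lceil D^{2j}\rceil$ then has a total of modulus at least $\lambda z'D^j/2$. Generator $k\ne j$ contributes at most $2z'D^{j-|k-j|}$. Since $D\ge2$, these contributions sum to at most $8z'D^{j-1}$. Lemma 5 gives $\lambda\le32/D$. ∎

## VI. Conclusion

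For i.i.d. Gaussian increments and time-invariant limits, we determined the worst-case loss of AGC with any number of signals, up to absolute constants. Fixed participation factors make a large set of scenarios redundant, but they can reduce the tolerated imbalance by nearly $T^{1/4}$, and no scenario reduction recovers that loss. A second signal halves the exponent, and $O(\ln T)$ signals reach the worst-case limit of causal control.

The bounds concern tolerated amplitude rather than generation cost. Their constants are not optimized, so they are informative for long horizons and not for the three-step experiments of [1].
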